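# Near-optimal approximation of robust network dimensioning with a small slack in the number of link failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider dimensioning an undirected network with continuous link capacities so that a given traffic matrix can be routed, under Global Rerouting, whenever at most $K$ links fail. Each link has its own failure ratio, so failures may be partial or total. For every $0<\varepsilon\le1$ we give a polynomial-time algorithm whose design withstands $K$ failures and costs at most $O(\varepsilon^{-1}\log n\,(\log\log n)^2)$ times the optimum for $\lfloor(1+\varepsilon)K\rfloor$ failures, where $n$ is the number of nodes. In planar networks no slack in $K$ is needed. For general networks the ratio is optimal up to the factor $(\log\log n)^2$. Unless P = NP, a ratio of $\Omega(\log n)$ is unavoidable for total failures, even against the optimum for $tK$ failures with any fixed $t$.

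*Keywords:* Resilient and survivable networks, free space optics, robust optimization, multicommodity flows, network interdiction, approximation algorithms.

## 1. Introduction

Free Space Optics (FSO) links lose part or all of their capacity in fog, rain or snow. Nace et al. [1] model this with $K$-sets, in which any $K$ links may be degraded at the same time. They assume Global Rerouting, so all traffic may be routed anew in each state. The resulting problem P($K$) asks for the cheapest link capacities that suffice in every state.

In [1], P($K$) is solved by cut generation, with a mixed-integer program as the feasibility test. The test is shown to be hard (conditionally, by a reduction from [2]), and the complexity of P($K$) with continuous capacities is left open. Cutset inequalities are suggested as a remedy, but their exact separation is again a mixed-integer program. This raises the question studied here: how good a design can be guaranteed in polynomial time when $K$ is part of the input?

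If all failure ratios are at most $\beta<1$, enlarging the unprotected design by the factor $1/(1-\beta)$ is a simple answer. It is of no use when links can fail totally. For total failures and one demand, the feasibility test is the $k$-route $s$–$t$ cut problem, which is as hard to approximate as densest $k$-subgraph [3]. It is therefore natural to allow a slack in $K$. For one demand, a slack of $1+\varepsilon$ gives the ratio $1+1/\varepsilon$ [4].

For $r$ demands, Chuzhoy et al. [5, Theorem 2.2] approximate the corresponding sparsest cut within $O(\log r)$, using $O(K\log r)$ failed links. Together with the flow-cut gap [6], this gives the ratio $O(\log^2 r)$ for P($K$) with total failures, against the optimum for $O(K\log r)$ failures. The polylogarithmic ratios with constant slack in [3, 5] concern the multicut objective, and they need unit weights or time $n^{O(K)}$. For the related problem with polyhedral demand uncertainty, Al-Najjar et al. [7] exclude constant ratios unless P = NP. Under the exponential time hypothesis they prove a lower bound of $\Omega(\log n/\log\log n)$.

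The contribution of this paper is to determine the approximability of P($K$) with continuous capacities, for every constant slack factor greater than 1, up to a factor $(\log\log n)^2$. The algorithm reduces the multicommodity test to polynomially many single-commodity tests and loses nothing in $K$ in doing so. Its analysis also avoids paying separately for the flow-cut gap. The lower bound holds without slack too, so it shows unconditionally that the problem left open in [1] is NP-hard.

Several ingredients are borrowed. The single-commodity test rests on multiroute flows [8] and on [4]. Truncated capacities were used for multicommodity cuts in [5], and the trees are those of Räcke [9]. Section 4.3 uses scale separation as in [10] and a maximal-function truncation as in [11]. The lower bound starts from the set systems of Lund and Yannakakis [12], and uses high girth to exclude unintended paths, as in [13].

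The paper is organized as follows. Section 2 specifies the problem and states the results. Section 3 describes the algorithm, and Section 4 analyzes its feasibility test. Section 5 proves the lower bound. Section 6 treats planar networks and other variants, and Section 7 concludes.

## 2. Problem specification

### 2.1. Notation

The network is a connected undirected graph with node set $V$, $|V|=n$, and link set $E$. Link $e$ has a unit cost $\xi(e)\ge0$ and a failure ratio $\beta(e)\in[0,1]$. Each demand $d\in\mathcal D$ joins two distinct nodes and has a volume $h(d)>0$. All data are rational.

For a set $\mathcal G$ of demands, $h(\mathcal G)$ is its total volume. For $S\subseteq V$, $\delta(S)$ is the set of links with exactly one end in $S$, and $\bar h(S)$ is the volume of the demands with exactly one end in $S$. For a pseudometric $\mu$ on $V$, we write $\mu(e)$ and $\mu(d)$ for the distance between the ends of a link or a demand.

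A state is a set $F\subseteq E$ of failed links. A capacity vector $y\ge0$ leaves in state $F$ the capacities $y^F_e=(1-\beta(e))y_e$ for $e\in F$, and $y^F_e=y_e$ otherwise.

### 2.2. Problem formulation and results

Call $y$ *$K$-robust* if, for every $F$ with $|F|\le K$, all demands can be routed simultaneously by bifurcated flows within $y^F$.

**Problem P($K$):**
$$C(K)=\min\Big\{\sum_{e\in E}\xi(e)y_e:\ y\text{ is $K$-robust}\Big\}.$$

This is the linear relaxation considered in Section 5 of [1]. By linear programming duality, the demands can be routed within $y^F$ if, and only if,
$$\sum_d h(d)\mu(d)\le\sum_e y^F_e\mu(e)\quad\text{for all pseudometrics }\mu. \tag{1}$$
The *cutset inequalities* are the special cases
$$y^F(\delta(S))\ge\bar h(S). \tag{2}$$

For integers $K'\ge K\ge1$, put $\gamma=(K'+1)/(K'+1-K)$.

**Theorem 1.** *There is an algorithm, polynomial in the input size including $K$ and $K'$, that either correctly reports $C(K')=\infty$ or returns a $K$-robust vector of cost at most*
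$$O\big(\gamma\log n\,(\log\log n)^2\big)\cdot C(K').$$
*For planar networks the bound holds with $K'=K$ and with $\gamma$ replaced by 1.*

For $K'=\lfloor(1+\varepsilon)K\rfloor$ we have $\gamma\le1+1/\varepsilon$. For $K'=K$ we have $\gamma=K+1$.

**Theorem 2.** *For every integer $t\ge1$ there is $c_t>0$ such that, unless P = NP, no polynomial algorithm always either correctly reports $C(tK)=\infty$ or returns a $K$-robust vector of cost at most $c_t\log n\cdot C(tK)$. This holds even if all failure ratios, costs and volumes equal 1.*

## 3. Solving P($K$) by cut generation

Below, a *violated inequality* is an inequality (2) with $|F|\le K'$ that the current vector $y$ does not satisfy.

### 3.1. Feasibility testing for a group of demands

A *group* $\mathcal G$ is a set of demands, each oriented from a source $s_d$ to a sink $t_d$. Define
$$\mathrm{miss}(\mathcal G,S)=h\{d\in\mathcal G:s_d\notin S\}+h\{d\in\mathcal G:t_d\in S\}.$$

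**Proposition 1.** *Given $y$ and $\mathcal G$, one can in polynomial time either find a violated inequality or certify that*
$$h(\mathcal G)\le\gamma\big(y^F(\delta(S))+\mathrm{miss}(\mathcal G,S)\big)\quad\text{for all }S\subseteq V,\ |F|\le K. \tag{3}$$

*Proof.* Assume $\mathcal G\ne\emptyset$. Put $\theta=h(\mathcal G)/(K'+1)$ and $c_e=(1-\beta(e))y_e+\min\{\beta(e)y_e,\theta\}$. Minimize $c(\delta(S))+\mathrm{miss}(\mathcal G,S)$ over $S$. This is a minimum cut problem with a super-source and a super-sink.

Suppose the minimum is below $h(\mathcal G)$. Then the set $F$ of links in the optimal cut with $\beta(e)y_e\ge\theta$ has at most $K'$ elements, and
$$y^F(\delta(S))\le c(\delta(S))<h(\mathcal G)-\mathrm{miss}(\mathcal G,S)\le\bar h(S).$$

Otherwise, use $c(\delta(S))\le y^F(\delta(S))+K\theta$, which holds for all $S$ and $|F|\le K$. It gives $y^F(\delta(S))+\mathrm{miss}(\mathcal G,S)\ge h(\mathcal G)-K\theta=h(\mathcal G)/\gamma$. □

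### 3.2. Decomposition trees

A *decomposition tree* is a rooted tree with leaf set $V$ whose inner nodes are labelled by nodes of $V$. Pseudometrics extend to tree nodes through the labels. For a tree edge $f$, let $A_f$ be the set of leaves below it. We list the leaves in depth-first order, so that every $A_f$ is an interval.

Räcke [9] proves the following for a connected graph with positive capacities $c$. In polynomial time one can compute a convex combination of decomposition trees and map each tree edge to a path between its labels. If each tree edge $f$ puts the load $c(\delta(A_f))$ on its path, then the average load of every link $e$ is at most $\rho c_e$, where $\rho=O(\log n)$.

By the triangle inequality, for every pseudometric $\mu$ one of these polynomially many trees satisfies
$$\sum_f c(\delta(A_f))\,\mu(f)\le\rho\sum_e c_e\,\mu(e). \tag{4}$$

We take $\rho$ to be an integer with $\rho\ge\max\{4,\log_2 4n\}$, and set
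$$L=\lceil\log_2\rho\rceil,\qquad k=\lceil\rho/L\rceil,\qquad\alpha=c_0\gamma\rho L^2,$$
where $c_0\ge1$ is an absolute constant fixed in Section 4.3.

For each demand $d$, add a *virtual link* between its ends. It has capacity $h(d)/\alpha$ and never fails. For $\lambda>0$, let $c^\lambda$ equal $h(d)/\alpha$ on the virtual links, and
$$c^\lambda_e=(1-\beta(e))y_e+\min\{\beta(e)y_e,\lambda/K\}+\lambda/|E|,\qquad e\in E.$$

### 3.3. Feasibility testing for $K$-sets

**Algorithm 1: approximate feasibility test for $y$**

**Step 0:** Let $\Lambda$ be the set of powers of two between $\min_d h(d)/(4n\alpha)$ and $2(y(E)+h(\mathcal D))$. For each $\lambda\in\Lambda$, compute Räcke's trees for $c^\lambda$. Perform Steps 1–3 for every $\lambda$, every one of its trees and every tree edge $f$. Stop as soon as a violated inequality is found.

**Step 1:** Check (2) for $S=A_f$, with $F$ consisting of the $K$ links of $E$ in this cut that have the largest $\beta(e)y_e$ (all of them if there are fewer).

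**Step 2:** If $\bar h(A_f)>24\alpha\rho\lambda$, go to the next edge. Otherwise, give each leaf a weight equal to the volume of the demands that cross $f$ and end at that leaf. Scan the leaves in order, and mark a leaf whenever the weight accumulated since the previous mark exceeds $\eta=\gamma\lambda/\rho$. A *marked interval* is one that begins and ends with marked leaves.

**Step 3:** Choose either side of $f$ as the source side, and choose at most $k$ pairs $(I_i,I_i')$ of marked intervals. Form the group of demands crossing $f$ that have the source in $I_i$ and the sink in $I_i'$ for some $i$. Apply Proposition 1. Do this for all choices.

**Step 4:** If no violated inequality has been found, accept $y$.

In Step 2, every run of unmarked leaves has weight at most $\eta$. The number of marks is at most $48\alpha\rho\lambda/\eta=O(\rho^3L^2)=2^{O(L)}$. Step 3 therefore tests $2^{O(Lk)}=2^{O(\rho)}=n^{O(1)}$ groups, and the algorithm is polynomial.

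**Proposition 2.** *If Algorithm 1 accepts $y$, then $\alpha y$ is $K$-robust.*

The proof is given in Section 4.

### 3.4. The cut generation algorithm

*Proof of Theorem 1 for general networks.* Let $Q$ be the polyhedron of all $y\ge0$ that satisfy (2) for all $S$ and all $|F|\le K'$. It contains every $K'$-robust vector, and each of its inequalities has polynomial size.

For a bound $B$, run the ellipsoid method [14] on $Q\cap\{y:\sum_e\xi(e)y_e\le B\}$. Check nonnegativity and cost directly, and use Algorithm 1 to separate the other inequalities. Stop at the first accepted point. Until then all answers are valid separations, so a run that accepts no point proves that the polyhedron is empty.

If $Q\neq\emptyset$, the minimum cost over $Q$ is either 0 or lies between $2^{-p}$ and $2^p$, with $p$ polynomial in the input size. Try $B=0$, and then the powers of two in this range in increasing order. If no point is accepted, then $C(K')=\infty$. Otherwise the first accepted $y$ costs at most $2C(K')$, and we return $\alpha y$. □

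## 4. Analysis of the feasibility test

Fix an accepted vector $y$ and a state $F$ with $|F|\le K$. Let $w$ equal $y^F$ on $E$ and $h(d)/\alpha$ on the virtual links. Put $W(\mu)=\sum_e w_e\mu(e)$, where the sum includes the virtual links. No hidden constant in this section depends on $c_0$.

### 4.1. Light and heavy tree edges

Call $\mu$ *admissible* if $\mu\le1$ and $\mu(d)\ge1/(4n)$ for some demand $d$. For a tree computed for $\lambda$, write $\mathrm{cap}(f)=c^\lambda(\delta(A_f))$. Call $f$ *light* if $\mathrm{cap}(f)\le\lambda$, and *heavy* otherwise.

**Lemma 1.** *For every admissible $\mu$ there are $\lambda\in\Lambda$ with $W(\mu)\le\lambda<2W(\mu)$ and a tree computed for $\lambda$ such that:*

*(a) $\sum_f\mathrm{cap}(f)\mu(f)\le3\rho\lambda$;*

*(b) $\bar h(A_f)\le\alpha\,\mathrm{cap}(f)$ for every edge $f$;*

*(c) $\bar h(A_f)\le\mathrm{cap}(f)$ for every light edge $f$.*

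*Proof.* Admissibility and the virtual links give $\min_dh(d)/(4n\alpha)\le W(\mu)\le y(E)+h(\mathcal D)$, so $\lambda$ exists. Since $\mu\le1$ and $|F|\le K$, we have $\sum_ec^\lambda_e\mu(e)\le W(\mu)+2\lambda\le3\lambda$. Now (4) gives (a).

The virtual links alone give (b).

If $f$ is light, at most $K$ links in its cut have $\beta(e)y_e>\lambda/K$. All of them fail in the state checked in Step 1. That state leaves capacity at most $\mathrm{cap}(f)$ in the cut, which proves (c). □

### 4.2. Demands at a single distance scale

The idea is that light edges carry little traffic, while only $O(\rho)$ heavy edges matter for a given pseudometric. These few edges divide the leaves into a few intervals, and Step 3 has tested the traffic between those intervals.

**Lemma 2.** *There is $A=O(\gamma\rho L)$, with $A\ge\rho$, such that for every pseudometric $\mu$ and every $\Delta>0$,*
$$\Delta\cdot h\{d:\mu(d)\ge\Delta\}\le A\,W(\mu).$$

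*Proof.* Replace $\mu$ by $\min\{\mu/\Delta,1\}$, and call $d$ *far* if $\mu(d)=1$. We may assume that a far demand exists. Take $\lambda$ and the tree from Lemma 1. It suffices to show that the far demands have volume $O(\gamma\rho L\lambda)$.

*Pieces.* Give each tree edge the length $\mu(f)$. Cut the tree at depths spaced $1/8$ apart, with a uniformly random offset. Edge $f$ is cut with probability at most $8\mu(f)$. By (a), some offset gives a set $X$ of cut edges with
$$\sum_{f\in X}\mathrm{cap}(f)\le24\rho\lambda.$$
The components that remain, called *pieces*, have $\mu$-diameter at most $1/4$.

The number $q$ of heavy edges in $X$ is at most $24\rho$. By (b), Step 3 was performed for each of them. Call a demand *dirty* if its tree path contains a light edge of $X$, and *clean* otherwise. By (c), the dirty demands have volume at most $24\rho\lambda$.

*Blocks.* Split the leaf order at both ends of $A_f$ for every heavy $f\in X$. This gives at most $2q+1$ intervals, called *blocks*. Each block lies on one side of every heavy edge of $X$. Hence all demands between two given blocks cross the same heavy edges of $X$, in the same order.

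Call a pair of blocks *active* if a clean far demand joins them. Such a demand does not stay in one piece, so it crosses a heavy edge of $X$. Orient each active pair arbitrarily, from $I$ to $I'$. Let $f$, directed from $u$ to $v$, be the first heavy edge of $X$ on the way.

The sources of all clean demands from $I$ to $I'$ lie in the piece of $u$. Their sinks lie in a single piece, the one following the last heavy edge. One of these demands is far, so all of them satisfy
$$\mu(u,s_d)\le1/4,\qquad\mu(u,t_d)\ge1/2. \tag{5}$$

*Batches.* Classify the active pairs by their first directed edge, and divide each class into batches of at most $k$ pairs. The number of batches is at most $2q+(2q+1)^2/k=O(\rho L)$.

Consider a batch with first edge $f=(u,v)$. Shrink each of its blocks to the largest marked interval that it contains, using the marks of $f$ and dropping pairs that become empty. This discards volume at most $4\eta$ per pair. The remaining demands of the batch form a group $\mathcal G$ tested in Step 3.

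For $r$ uniform in $[1/4,1/2)$, the set $S=\{x:\mu(u,x)\le r\}$ has expected capacity $y^F(\delta(S))$ at most $4W(\mu)\le4\lambda$. Fix an $r$ that meets this bound. By (5), only dirty demands contribute to $\mathrm{miss}(\mathcal G,S)$. Thus (3) gives
$$h(\mathcal G)\le\gamma\big(4\lambda+2h\{d\in\mathcal G:d\text{ is dirty}\}\big).$$

Different batches have disjoint groups. Every far demand is dirty, discarded or in one of the groups. The far volume is therefore at most
$$24\rho\lambda+4\eta(2q+1)^2+O(\rho L)\cdot4\gamma\lambda+48\gamma\rho\lambda=O(\gamma\rho L\lambda).\qquad\square$$

### 4.3. Demands at all distance scales

Summing Lemma 2 over the scales would lose a factor $\log n$. The next lemma loses only $L=O(\log\log n)$.

**Lemma 3.** *Give the real and virtual links lengths $\ell_e\ge0$. Let $\mathrm{dist}$ be the shortest-path distance, and let $W=\sum_ew_e\ell_e$. Then*
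$$\sum_dh(d)\,\mathrm{dist}(d)=O(AL)\,W.$$

*Proof.* We call $h(d)\,\mathrm{dist}(d)$ the *value* of $d$.

*Part 1: bounding the range of distances.* For an integer $j$, let $\mathcal D_j$ consist of the demands with $n^j\le\mathrm{dist}(d)<n^{j+1}$. Put $\ell^j_e=\min\{\ell_e,n^{j+1}\}$ if $\ell_e\ge n^{j-1}/2$, and $\ell^j_e=0$ otherwise.

A simple path has fewer than $n$ links, so under $\ell^j$ each $d\in\mathcal D_j$ keeps at least half of its distance. Moreover, $\sum_j\ell^j_e\le5\ell_e$. Indeed, the terms with $n^{j+1}\le\ell_e$ form a geometric series, and at most three other terms are nonzero.

After rescaling, it therefore suffices to bound the value of a set of demands whose distances $\Delta_d=\mathrm{dist}(d)$ lie in $[1,2n]$. Orient these demands arbitrarily. They fall into at most $\rho$ *ranges* $\Delta\le\Delta_d<2\Delta$, where $\Delta$ is a power of two.

*Part 2: density levels.* Regard each link as a segment of length $\ell_e$. Let $\nu$ be the measure with density $w_e$ along it, so that the total mass is $W$. Let $B(x,r)$ denote a closed ball in this space.

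For a measurable set $Z$, let $\mu_Z$ be the path distance in which only the length travelled inside $Z$ is counted. Then $W(\mu_Z)\le\nu(Z)$. Define
$$M(x)=\max\Big\{\frac W{2n},\ \sup_{r>0}\frac{\nu(B(x,r))}r\Big\},\qquad
\kappa_d=\max\Big\{\frac W{2n},\ \sup_{r\ge\Delta_d}\frac{\nu(B(s_d,r))}r\Big\}.$$

We have $W/(2n)\le\kappa_d\le W/\Delta_d$. The *level* of $d$ is the number $\kappa=2^iW/(2n)$, with $i$ an integer, for which $\kappa\le\kappa_d<2\kappa$. There are at most $\rho$ levels. Let
$$Z_\kappa=\{x:\kappa/2\le M(x)\le32\kappa\}.$$
Every point lies in at most seven of these sets, so $\sum_\kappa\nu(Z_\kappa)\le7W$.

We claim that if $d$ has level $\kappa$, then
$$\mathrm{dist}(s_d,x)\ge\Delta_d\ \Longrightarrow\ \mu_{Z_\kappa}(s_d,x)\ge\Delta_d/2. \tag{6}$$

Take $z\in B(s_d,\Delta_d)$. For $r\ge\Delta_d$ we have $B(s_d,r)\subseteq B(z,2r)$, so $M(z)\ge\kappa/2$.

Suppose that $M(z)>32\kappa$, so that $\nu(B(z,r))>32\kappa r$ for some $r$. Then $r<\Delta_d$, since otherwise $\nu(B(z,r))\le\nu(B(s_d,2r))\le4\kappa r$.

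Restrict $\nu$ to $B(s_d,2\Delta_d)$ and project it to the real line by $\mathrm{dist}(s_d,\cdot)$. The projection has mass at most $4\kappa\Delta_d$. The number $\mathrm{dist}(s_d,z)$ is the center of an interval on which the projection has average density above $16\kappa$. By the Hardy–Littlewood inequality on the line, which holds with constant 2, such centers have measure at most $2\cdot4\kappa\Delta_d/(16\kappa)=\Delta_d/2$.

So for at least half of the radii in $[0,\Delta_d]$, the whole sphere around $s_d$ lies in $Z_\kappa$. Every path from $s_d$ to $x$ crosses all these spheres, and (6) follows.

*Part 3: long demands.* Fix a level $\kappa$, write $Z=Z_\kappa$, and put $\Delta^*=W/(\kappa\rho^3)$. All demands of this level have $\Delta_d\le W/\kappa$. Those with $\Delta_d>\Delta^*$ therefore occupy $O(L)$ ranges. By (6) and Lemma 2 applied to $\mu_Z$, each range has value at most $4A\nu(Z)$. Summed over all levels, this gives $O(AL)W$.

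*Part 4: short demands.* Suppose that some demands of level $\kappa$ have $\Delta_d\le\Delta^*$. Since $\Delta^*\le2n$, (6) shows that $\mu=\min\{\mu_Z/\Delta^*,1\}$ is admissible.

Take its tree from Lemma 1, and regard each edge $f$ as a segment of length $|f|=\Delta^*\mu(f)$. We have $\lambda\Delta^*\le2\nu(Z)$, so (a) and (c) give
$$\sum_{f\text{ light}}\bar h(A_f)\,|f|\le6\rho\,\nu(Z),\qquad\sum_{f\text{ heavy}}|f|\le3\rho\Delta^*. \tag{7}$$

Tree distances between leaves are at least $\min\{\mu_Z,\Delta^*\}$. By (6), the tree path of a short demand has length at least $\Delta_d/2$. Call its initial part of length $\Delta_d/4$ the *head* of $d$.

By (7), the demands with at least half of the head on light edges have value at most $48\rho\,\nu(Z)$. Summed over all levels, this is $O(\rho)W$.

Consider the other short demands in one range $[\Delta,2\Delta)$. Choose a maximal subset of them whose sources are pairwise at distance $\mathrm{dist}\ge2\Delta$. By (6), the sources of two chosen demands $d,d'$ are at tree distance at least $\max\{\Delta_d,\Delta_{d'}\}/2$. Hence their heads share no segment of positive length. Each head has length at least $\Delta/8$ on heavy edges, so by (7) at most $24\rho\Delta^*/\Delta$ demands are chosen.

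By maximality, every demand under consideration has its source within distance $2\Delta$ of a chosen source $s$. Put $Z'=B(s,3\Delta)$. Such a demand has $\mu_{Z'}(d)\ge\Delta$, and $\nu(Z')\le6\kappa\Delta$ by the definition of the level. By Lemma 2, the demands assigned to $s$ have volume at most $6A\kappa$.

The value of this range is thus at most
$$2\Delta\cdot6A\kappa\cdot24\rho\Delta^*/\Delta=288\,AW/\rho^2.$$
There are at most $\rho^2$ combinations of a level and a range, so together they contribute $O(A)W$. □

*Proof of Proposition 2.* We have $AL=O(\gamma\rho L^2)$. Choose $c_0$ so large that the factor in Lemma 3 is at most $\alpha/2$. For any pseudometric $\mu$, take $\ell_e=\mu(e)$. Then $\mathrm{dist}\ge\mu$, and
$$\sum_dh(d)\mu(d)\le\frac\alpha2\sum_{e\in E}y^F_e\mu(e)+\frac12\sum_dh(d)\mu(d).$$
This is (1) for the vector $\alpha y$. The state $F$ was arbitrary. □

## 5. Computational complexity of P($K$)

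We reduce from Label Cover. An instance consists of a bipartite graph with $m$ edges, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=uv$. A labelling $a$ satisfies $e$ if $\pi_e(a(u))=a(v)$.

For a suitable constant $\Sigma$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $1/(64t^2)$ can [15, 16]. Constants in this section may depend on $t$.

### 5.1. The network

A *resource* is a pair consisting of a Label Cover node and a label. For every edge $e=uv$ and every $B\subseteq\Sigma$, form a *polygon*. This is a cycle with one *demand side*, and one side for each resource in the nonempty set
$$\{(u,a):\pi_e(a)\in B\}\cup\{(v,b):b\notin B\}.$$
The *type* of a side is its resource, or "demand".

For each type, place a bounded-degree expander on the sides of that type. Here an expander has edge expansion bounded below by a positive constant; explicit ones exist in all sizes [17]. The expander edges define a multigraph of bounded degree on the polygons. Color its edges properly with a constant number $D$ of colors.

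Let $R$ be a bipartite $(p+1)$-regular Ramanujan graph of [18], where $p$ is a large constant. We take it with $N$ nodes, $m\le N\le m^{O(1)}$, and its girth is $g=\Omega(\log N)$. Split its edges into perfect matchings $\sigma_1,\dots,\sigma_{p+1}$, regarded as involutions. The edge expansion of $R$ is at least $(p+1-2\sqrt p)/2$. So for large $p$, the matchings with index above $D$ still form an expander.

Take a copy $(P,i)$ of each polygon $P$ for each node $i$ of $R$. Let $K=Nm2^{|\Sigma|}$ be the total number of copies. Resource sides become links, and demand sides become unit demands.

To *couple* two sides, we match their ends and join each matched pair by a *connector*. A connector consists of $2tK$ internally disjoint paths of two links each. We couple sides in two ways.

1. For an expander edge of color $j$ between sides of $P$ and $P'$, couple these sides in $(P,i)$ and $(P',\sigma_j(i))$, for every $i$.
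2. For $j>D$, couple each side of $(P,i)$ with the same side of $(P,\sigma_j(i))$, matching corresponding corners.

All costs and failure ratios equal 1. The network has polynomial size, and $g=\Omega(\log n)$.

Let $\Gamma$ be the graph on the polygon copies with one edge for each pair joined in 1 or 2. Each node of $\Gamma$ has at most one edge with a given index $j$. A cycle in $\Gamma$ therefore projects to a closed walk in $R$ without immediate returns, and $\Gamma$ has girth at least $g$.

### 5.2. Satisfiable instances

**Proposition 3.** *If all edges can be satisfied, then $C(K)\ge gK$.*

*Proof.* Let $a$ be a satisfying labelling. Fail all links of the types $(u,a(u))$. Every polygon has exactly one such side, so exactly $K$ links fail.

The failed side and the demand side divide each polygon into two arcs, and the ends of the demand lie in different arcs. Whether the ends of a side lie in different arcs depends only on its type. Consequently, each edge of $\Gamma$ admits a bijection between the arcs of its two polygons that all its connectors respect.

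A surviving simple path between the ends of a demand traces a closed walk in $\Gamma$. The bijections along this walk compose to the exchange of the two arcs. A closed walk of length below $g$ reduces to the empty walk by cancelling immediate returns, so its composition is the identity. Hence the path uses at least $g$ connectors. Routing $K$ unit demands thus requires total capacity at least $gK$. □

### 5.3. Unsatisfiable instances

**Proposition 4.** *If at most a fraction $1/(64t^2)$ of the edges can be satisfied, then $C(tK)=O(K)$.*

*Proof.* For a large constant $c_1$, install capacity $c_1$ on each resource link and $c_1/(tK)$ on each connector link. The cost is $O(K)$. After any $tK$ failures, every connector keeps capacity at least $c_1$.

*Moving loads.* A *load* on a side is traffic that must still be carried between its ends. A load can be passed to a coupled side by sending it through the two connectors.

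Within one type, any distribution of loads bounded by $b$ can be changed to any other such distribution with the same total, using $O(b)$ on each connector. First, equalize the loads among the $N$ copies of each side, using couplings 2. Next, move load between different sides, uniformly over the copies of couplings 1. Finally, redistribute it among the copies of each side. Each stage is a single-commodity flow in an expander with supplies at most $b$, so the max-flow min-cut theorem gives the bound.

*Finding usable polygons.* Fix a state with at most $tK$ failures. Call a resource *bad* if more than half of its links fail. Let $Z_u$ be the set of labels $a$ for which $(u,a)$ is bad. At most $2tK$ links have a bad type.

A resource at $u$ appears in exactly half of the polygons of each edge at $u$. So the average of $|Z_u|+|Z_v|$ over the edges is at most $4t$, and at least half of the edges have $|Z_u|+|Z_v|\le8t$.

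Label each node $u$ at random from $Z_u$, or arbitrarily if $Z_u$ is empty. An edge with $|Z_u|+|Z_v|\le8t$ and $\pi_e(Z_u)\cap Z_v\ne\emptyset$ is satisfied with probability at least $1/(16t^2)$. By assumption, at most a quarter of the edges are of this kind. Hence at least a quarter of the edges have $\pi_e(Z_u)\cap Z_v=\emptyset$.

For each of these edges, the polygon with $B=Z_v$ has no bad side. Such polygons make up a fraction at least $\varphi=2^{-|\Sigma|-2}$ of all polygons.

*Routing.* Spread the demands evenly over the demand sides of these polygons, which gives loads at most $1/\varphi$. Replace the load on each demand side by an equal load on every resource side of its polygon. Then spread the load of each resource evenly over its surviving links. Only resources that are not bad carry load, so each link receives at most $2/\varphi$. All links and connectors carry $O(1/\varphi)$, which is at most $c_1$ for a suitable $c_1$. □

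*Proof of Theorem 2.* For a small enough $c_t$, Proposition 4 shows that on unsatisfiable instances the algorithm returns a $K$-robust vector of cost below $gK$. By Proposition 3, no such vector exists for satisfiable instances. The algorithm would thus distinguish the two cases. □

## 6. Modifications

### 6.1. Planar networks

The slack enters only through Proposition 1. In a planar network, (3) with $\gamma=1$ can be tested exactly. The method is that of Zenklusen [19], which we recall.

Put $b(S)=h(\mathcal G)-\mathrm{miss}(\mathcal G,S)$. This is the net supply of the group in $S$, and $b(S)\le\bar h(S)$. We must decide whether $y^F(\delta(S))<b(S)$ for some $S$ and some $|F|\le K$.

Route the supplies along a spanning tree, ignoring capacities, and let $\phi$ be the resulting antisymmetric flow. For each direction $a$ of a link $e$, give the dual arc the length $y_e-\phi_a$. Allow this length to be discounted by $\beta(e)y_e$. Then $y^F(\delta(S))-b(S)$ is the total length of the dual arcs of the cut, with discounts on $F$.

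These arcs decompose into cycles, so a violation gives a negative closed dual walk with at most $K$ discounts. Conversely, such a walk contains a negative simple cycle with at most $K$ discounts. This cycle cannot consist of the two arcs of one link, whose total length is nonnegative. It therefore corresponds to a violating cut.

Dynamic programming over the numbers of arcs and discounts finds such a walk in polynomial time. With this test, Sections 3 and 4 apply with $K'=K$ and $\gamma=1$. This completes the proof of Theorem 1.

### 6.2. Full-duplex and modular links

A vector feasible for undirected links is feasible for the full-duplex links of [1]. Conversely, doubling a full-duplex solution gives an undirected one. Both theorems therefore hold for full-duplex links, with different constants.

Rounding the capacities up gives a modular design and adds at most one module per link. We claim no purely multiplicative guarantee for modular capacities.

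### 6.3. Sparsest $k$-route cuts

Let $\beta\equiv1$, and let $\psi$ be the minimum of $y^F(\delta(S))/\bar h(S)$ over all $S$ with $\bar h(S)>0$ and all $|F|\le K$. By Proposition 2, Algorithm 1 cannot accept $y/\tau$ when $\tau>\alpha\psi$. A search over $\tau$ thus finds a cut of ratio at most $2\alpha\psi$ with at most $K'$ removed links. This reduces the slack in [5, Theorem 2.2] from $O(\log r)$ to $1+\varepsilon$, with the ratio $O(\varepsilon^{-1}\log n\,(\log\log n)^2)$ in place of $O(\log r)$.

## 7. Concluding remarks and future work

For continuous capacities and every fixed slack factor greater than 1, the best polynomial-time ratio for P($K$) lies between $\Omega(\log n)$ and $O(\log n\,(\log\log n)^2)$, unless P = NP. The algorithm generates only cutset inequalities, so its guarantee also holds relative to the cutset relaxation. Its running time is a polynomial of high degree, and we have not evaluated it numerically.

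The following questions remain open.

- Can the factor $(\log\log n)^2$ be removed? One factor $\log\log n$ keeps the number of tested groups polynomial, and the other comes from the long demands in Lemma 3.
- Is a constant ratio possible in planar networks?
- Does the same ratio hold for modular capacities?
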